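# The Exact Minimax Risk of Noninteractive Fuzzy Set Estimation at a Point

Claude

*Autonomous unpublished manuscript*

We determine the exact asymptotic minimax mean square error for estimating a univariate regression function or density at a point, when each $X_i$ is known only through one bit recording its membership in a fuzzy set. The unknown function satisfies a second-order Taylor bound at the point. In regression, the errors are Gaussian with known variance and the design density is known. The membership functions may be random and may differ between observations, but they are chosen before the data are seen. The estimator is arbitrary. The minimax risk is attained by the plain average over an interval and equals $1.0602\ldots$ times the risk of the Epanechnikov kernel. Near the point, every optimal design agrees asymptotically with this interval. With two bits in place of one, an explicit nonlinear estimator has a smaller asymptotic maximum risk than every linear estimator based on the complete sample.

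## 1. Introduction

Kernel smoothing, which goes back to Rosenblatt [1], is the standard way to estimate a density $f$ or a regression function $r$ at a point $x_0$. Under a second-order Taylor bound, the kernel of Epanechnikov [2] is asymptotically minimax among linear methods (Sacks and Ylvisaker [3], Fan [4]). Much less is known about arbitrary estimators. Sacks and Strawderman [5] showed that linear minimax estimators in problems of this kind can be strictly improved, and Donoho and Liu [6] bounded the improvement by a factor of $5/4$. To our knowledge, the exact minimax constant for squared error is unknown.

Fuzzy set estimation, due to Falk and Liese [7], uses only a small part of the sample. Each $X_i$ is replaced by a Bernoulli variable $U_i$ with

$$\mathbb P(U_i=1\mid X_i=x)=\varphi\Big(\frac{x-x_0}{b_n}\Big),\qquad 0\le\varphi\le1. \tag{1.1}$$

The density is estimated from $\sum U_i$, and the regression function by $\sum U_iY_i/\sum U_i$. Fajardo [8] asked which membership function is best, and whether fuzzy set estimation can outperform all kernel estimators.

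The affirmative answer in [8, (3.30)] is not correct. In the expansions of [8], the kernel $K=\varphi/\int\varphi$ has the same bias as the fuzzy set estimator, and its variance constant satisfies $\int K^2\le 1/\int\varphi$. This observation, however, concerns only one estimator and one membership function. Some observations could be assigned narrow neighborhoods and others wide ones, and the results could be combined nonlinearly, as in [5]. The factor $5/4$ leaves enough room for such a procedure to beat every kernel.

In this paper we answer both questions for the pointwise minimax criterion, allowing all noninteractive choices of membership functions and all estimators. We obtain the exact minimax constant and show that the optimal neighborhood is an ordinary interval. Thus a linear estimator is exactly minimax for one-bit data, in contrast with the complete sample, and no noninteractive one-bit procedure matches the Epanechnikov kernel. We then show that two bits suffice to beat every linear estimator.

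These are also results on estimation under communication constraints. In that setting, Barnes et al. [9] and Acharya et al. [10] obtain rates for global density estimation. Exact constants were found by Kipnis and Duchi [11] for location models, and by Zhu and Lafferty [12] for integrated loss when the final estimate is quantized. None of these results gives a pointwise nonparametric constant.

The method of the hardest one-dimensional subproblem [6] loses a constant factor here. We use instead a prior that combines a random sign of the curvature with independent perturbations at geometrically increasing distances from $x_0$. Its Bayes risk is bounded by combining the van Trees inequality (see [13]) with the inequality of Weiss and Weinstein (see [14]); combinations of the two appear in [15]. The main step is to show that any information a design gains about the curvature costs more than it can repay.

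Section 2 defines the designs and the risk. Section 3 states the main results, and Section 4 compares the constants. Sections 5 and 6 contain the proofs.

## 2. Fuzzy Set Designs and Their Minimax Risk

Fix $x_0\in\mathbb R$ and positive constants $L,d,C,M$. The observations are independent and identically distributed, and $F$ denotes the unknown measurable function. We use the following conditions.

(C1) $F$ is differentiable at $x_0$ and, for $|x-x_0|\le d$,
$$|F(x)-F(x_0)-F'(x_0)(x-x_0)|\le \tfrac L2(x-x_0)^2 .$$

(C2) $F=r$ and $Y_i=r(X_i)+\varepsilon_i$, where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$ and $\sigma>0$ is known. The density $f$ of $X_i$ is known, and is continuous and positive at $x_0$. Moreover, $|r(x_0)|\le C$ and $|r'(x_0)|\le C$.

(C3) $F=f$ is the density of $X_i$, and $f(x_0)\le M$, where $2Md<1$.

The *regression model* is given by (C1) and (C2), and the *density model* by (C1) and (C3). In either model, $\mathcal F$ is the class of all functions satisfying the conditions. Put $N=nf(x_0)/\sigma^2$ in the regression model and $N=n/M$ in the density model, and define

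$$b=b_n=\Big(\frac{9}{2L^2N}\Big)^{1/5},\qquad \delta=\delta_n=\frac{Lb^2}{6},\qquad\text{so that}\quad 8Nb\delta^2=1. \tag{2.1}$$

**Definition 2.1.** A *design with $k$ labels* is a family of measurable functions $\varphi_{iz}:\mathbb R\to[0,1]$, $1\le i\le n$, $0\le z<k$, with $\sum_z\varphi_{iz}=1$. The family may depend on $n$ and on a random seed independent of the sample. Given the seed and the sample, the labels $U_i$ are independent and $\mathbb P(U_i=z)=\varphi_{iz}(X_i)$.

An *estimator* $\widehat F$ is any measurable function of the seed, the labels and, in the regression model, all the responses. We write

$$R_n(k)=\inf_{\text{designs}}\ \inf_{\widehat F}\ \sup_{F\in\mathcal F}\ \mathbb E\big[\widehat F-F(x_0)\big]^2. \tag{2.2}$$

**Remark 2.2.** The estimators of [7, 8] use $k=2$ and the same function (1.1) for every $i$. The uniform variables that generate their labels may be included in the seed.

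**Definition 2.3.** A *linear estimator* has the form $\sum_i w_i(X_1,\dots,X_n)Y_i$ in the regression model, and $n^{-1}\sum_iK_n(X_i)$ in the density model. Let $R_n^{\rm lin}$ be the minimax risk over $\mathcal F$ among these estimators.

Linear estimators use the complete sample. They include kernel and local polynomial estimators of every order with nonrandom bandwidths. The following bound is the classical Epanechnikov constant [3, 4]. We verify it for our classes in Section 6.

**Proposition 2.4.** *In both models,*
$$\liminf_{n\to\infty}\delta_n^{-2}R_n^{\rm lin}\ge 6\,(3/10)^{1/5}=4.7160\ldots \tag{2.3}$$

## 3. Statistical Methodology

In this section we give the optimal one-bit procedure and then a two-bit procedure that improves on (2.3).

For $h\ge0$, let $W(h)$ be the interval $[x_0-hb,x_0+hb]$ in the density model. In the regression model we keep the right endpoint and choose the left one so that $\int_{W(h)}(x-x_0)f(x)\,dx=0$. This is possible for large $n$ and moves the endpoint by $o(b)$.

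For a set $A$, let $T(A)$ be the average of the $Y_i$ with $X_i\in A$ in the regression model (zero if there are none). In the density model let $T(A)=\#\{i:X_i\in A\}/(n|A|)$.

The proof of the following theorem is given in Section 5.

**Theorem 3.1.** *In both models,*

$$R_n(2)=(5+o(1))\,\delta_n^2=\frac5{36}\Big(\frac92\Big)^{4/5}L^{2/5}N^{-4/5}(1+o(1)). \tag{3.1}$$

*This risk is attained by the labels $U_i=\mathbb 1\{X_i\in W(1)\}$ and the estimator $T(W(1))$. Moreover, every sequence of two-label designs for which some estimator attains (3.1) satisfies, for each fixed $t>0$,*

$$\frac1n\sum_{i=1}^n\mathbb E\,\min_{z\in\{0,1\}}\frac1b\int_{|x-x_0|\le tb}\big|\varphi_{iz}(x)-\mathbb 1\{|x-x_0|\le b\}\big|\,dx\longrightarrow0. \tag{3.2}$$

Next we use four labels. Let $(h_0,h_1,h_2,h_3)=(0,\,2/3,\,1.04,\,4/3)$ and $A_j=W(h_j)\setminus W(h_{j-1})$. The label records whether $X_i$ lies in $A_1$, $A_2$, $A_3$ or none of them. With $T_j=T(A_j)$, define

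$$\widetilde F=0.5\,T_1+0.28\,T_2+0.22\,T_3-1.75\,\delta\,\sin\Big(\frac{-0.17\,T_1+0.03\,T_2+0.14\,T_3}{\delta}\Big). \tag{3.3}$$

**Theorem 3.2.** *In both models,*
$$\limsup_{n\to\infty}\ \delta_n^{-2}\sup_{F\in\mathcal F}\mathbb E\big[\widetilde F-F(x_0)\big]^2\le4.71. \tag{3.4}$$

The last term of (3.3) is a bounded estimate of the bias. The idea of a nonlinear correction comes from [5]. The sine takes the place of the hyperbolic tangent that is minimax for a normal mean in a short interval [16]; it has the advantage of explicit Gaussian moments.

**Corollary 3.3.** *In both models, the least number of bits per label with which a design as in Definition 2.1 can achieve an asymptotic maximum risk below the Epanechnikov value (2.3) is two.*

**Remark 3.4.** Theorem 3.1 concerns one dimension, the Taylor class (C1), and designs chosen in advance. We make no claim for the smaller class $|F''|\le L$, or for membership functions that depend on earlier labels. We also do not determine the constant in $R_n(k)$ for $k\ge3$.

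## 4. Numerical Comparison

Consider the density model, or the regression model with uniform design. Write a compactly supported membership function as $\varphi(|x-x_0|/b)$. In units of $\delta^2$, the fuzzy set estimator and the kernel estimator with weights $\varphi$ have asymptotic maximum risks

$$\Big(\frac{\int 3t^2\varphi}{\int\varphi}\Big)^2+\frac{4}{\int\varphi}
\qquad\text{and}\qquad
\Big(\frac{\int 3t^2\varphi}{\int\varphi}\Big)^2+\frac{4\int\varphi^2}{(\int\varphi)^2}, \tag{4.1}$$

where the integrals are over $t\ge0$. Table 1 is computed from (4.1), with optimized scale, and from Theorems 3.1 and 3.2.

Table 1: Asymptotic maximum risks.

| Procedure | Information on $X_i$ | Risk$/\delta^2$ | Ratio to (2.3) |
|---|---|---|---|
| Parabolic membership function of [8] | one bit | 5.638 | 1.195 |
| Best of all one-bit procedures in Definition 2.1 | one bit | 5 | 1.060 |
| Epanechnikov kernel | exact value | 4.716 | 1 |
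| Estimator (3.3) | two bits | $\le4.710$ | $<0.999$ |

The gain in the last row is small. Its role is to locate the threshold in Corollary 3.3.

## 5. Proof of Theorem 3.1

### 5.1. The upper bound

**Lemma 5.1.** *Let $0=h_0<\dots<h_q$ and $T_j=T(W(h_j)\setminus W(h_{j-1}))$. Every sequence $F_n\in\mathcal F$ has a subsequence along which the variables $(T_j-F_n(x_0))/\delta$ have bounded fourth moments and converge jointly in law to independent variables*

$$N\Big(B_j,\frac{4\eta}{h_j-h_{j-1}}\Big),\qquad\text{where}\quad |B_j|\le\frac{h_j^3-h_{j-1}^3}{h_j-h_{j-1}},\quad 0\le\eta\le1. \tag{5.1}$$

*Proof.* The linear term in (C1) has mean zero on each cell. At distance $tb$ from $x_0$, the remainder is at most $3t^2\delta$ in absolute value. This bounds the limit points $B_j$ of the normalized biases.

In the regression model, the $j$th count is binomial with mean asymptotic to $2nbf(x_0)(h_j-h_{j-1})$, and it is below half its mean with exponentially small probability. Given the counts, the $T_j$ are independent averages of variables with variance $\sigma^2+o(1)$ and bounded fourth moments. Lyapunov's theorem and (2.1) give the assertion with $\eta=1$.

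In the density model, pass to a subsequence with $F_n(x_0)/M\to\eta$. Each $T_j/\delta$ is a sum of independent terms of size $O(\delta)$. The variances tend to those in (5.1), and the covariances are $O(b)$. The assertion follows again. □

With $q=1$ and $h_1=1$, the lemma gives $\limsup\delta^{-2}R_n(2)\le1+4=5$.

### 5.2. The prior

Fix an integer $m\ge1$. For $t\ge0$ and $0\le k\le m$ put

$$g_0(t)=(5-3t^2)_+,\qquad \ell_k=2^{k+2}-1,\qquad t_k=\ell_k+0.97,\qquad \rho_k=42\cdot4^k .$$

Then $\rho_k+5\le3t_k^2$. Let $\tau,\xi_0,\dots,\xi_m$ be independent, with $\tau$ uniform on $\{-1,1\}$ and $\xi_k$ having density $\rho_k^{-1}\cos^2(\pi x/(2\rho_k))$ on $[-\rho_k,\rho_k]$. Define

$$g=-\tau g_0-\xi_m\mathbb 1_{[0,t_m)}+\sum_{j<m}\xi_j\mathbb 1_{[t_j,t_{j+1})},\qquad \theta=g(0)=-5\tau-\xi_m. \tag{5.2}$$

On $[0,t_0)$ we have $g(t)-\theta=\tau\min(3t^2,5)$. On $[t_j,t_{j+1})$, with $t_{m+1}=\infty$, we have $g(t)-\theta=5\tau+\xi_j$. Therefore

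$$|g(t)-g(0)|\le3t^2\qquad(t\ge0). \tag{5.3}$$

The prior has bounded support in the space $H$ spanned by $g_0$ and the functions $\mathbb 1_{[0,t_k)}$.

For a bounded, compactly supported $g$, put $g_n(x)=g(|x-x_0|/b)$. In the regression model let $F_g=\delta g_n$. In the density model let

$$F_g=\Big(1-\delta\int g_n\Big)f_*+\delta g_n,$$

where $f_*$ is the uniform density of height $M-\delta^{1/2}$ on an interval centered at $x_0$. For large $n$, (5.3) shows that $F_g\in\mathcal F$ throughout the support of the prior. Up to a known constant, $F_g(x_0)=\delta(\theta+o(1))$ uniformly on that support.

### 5.3. The limit experiment

For measurable $\varphi:[0,t_m]\to[0,1]$ define a quadratic form on $H$ by

$$Q_\varphi(g)=\frac{(\int\varphi g)^2}{4\int\varphi},\qquad Q_0=0 .$$

Let $\mathcal J$ be the closed convex hull of these forms. It is compact, because $Q_\varphi(g)\le\frac14\int g^2$. We use the same letter for a quadratic form and its bilinear form.

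Consider a nonrandom design with two labels. Let $p_{iz}$ be the probability of $U_i=z$ when $g=0$, and rename the labels so that $p_{i1}\le1/2$. Labels of probability zero are omitted. The likelihood ratio of the $i$th observation against $g=0$ can be written as $1+z_i(g)+e_i(g)$, with $z_i$ linear in $g$, as follows.

In the regression model the ratio is the average of $\exp(\delta g_n(x)Y_i/\sigma^2-\delta^2g_n(x)^2/(2\sigma^2))$ over the law of $X_i$ given $U_i$. We take

$$z_i(g)=\delta\sigma^{-2}Y_i\,\mathbb E[g_n(X_i)\mid U_i].$$

Then $|e_i(g)|$ is at most a constant times $\delta^2e^{|Y_i|}\,\mathbb P(|X_i-x_0|\le t_mb\mid U_i)$. In the density model $e_i=0$ and

$$z_i(g)=\delta\Big(\int\varphi_{i1}g_n-p_{i1}\int g_n\Big)\frac{U_i-p_{i1}}{p_{i1}(1-p_{i1})}=O(\delta).$$

In both models $z_i$ and $e_i$ are centered under $g=0$, and (2.1) gives

$$\sum_i\mathbb E\big[z_i^4+e_i^2\big]=O(\delta^2). \tag{5.4}$$

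Put $J_n(g)=\sum_i\mathbb Ez_i(g)^2$. Up to an error $O(n\delta^2b^2)=O(b)$, it equals

$$\frac{\delta^2}{\sigma^2}\sum_i\frac{(\int\varphi_{i1}g_nf)^2}{p_{i1}}
\qquad\text{or}\qquad
\delta^2\sum_i\frac{(\int\varphi_{i1}g_n)^2}{p_{i1}}$$

in the regression and density models, respectively.

In the density model, let $\bar\varphi_i(t)$ be the mean of the two values of $\varphi_{i1}$ at $x_0\pm tb$. In the regression model, use $\varphi_{i1}f/\sup_{|x-x_0|\le t_mb}f$ in place of $\varphi_{i1}$. Since $p_{i1}$ is at least the contribution from $|x-x_0|\le t_mb$, a change of variables and (2.1) give

$$J_n=\frac1n\sum_i c_iQ_{\bar\varphi_i}+o(1),\qquad 0\le c_i\le1, \tag{5.5}$$

uniformly over designs.

Thus every sequence of nonrandom designs has a subsequence with $J_n\to J\in\mathcal J$. By (5.4), the log likelihood ratio is $\sum_iz_i(g)-J(g)/2+o_{\mathbb P}(1)$, and $\sum_iz_i$ is asymptotically Gaussian with covariance $J$. In the limit experiment one observes a Gaussian linear form $Z$ on $H$ with mean $J(g,\cdot)$ and covariance $J$. Let $\mathcal B(J)$ be the Bayes risk for $\theta$ in this experiment.

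Along the subsequence, the lower limit of the normalized Bayes risks is at least $\mathcal B(J)$. Indeed, the normalized estimators may be truncated to a fixed interval. By Prohorov's theorem and Le Cam's third lemma [17, Chapters 6 and 9], a further subsequence converges in law, under every $g$, to one randomized estimator based on $Z$. Dominated convergence then applies.

The main step is the following bound.

**Proposition 5.2.** *For every $J\in\mathcal J$, the number $\gamma=4-J(g_0)$ lies in $[0,4]$, and*
$$\mathcal B(J)\ge5+\frac{\gamma}{1000}-16^{-m}. \tag{5.6}$$

### 5.4. Two inequalities

Fix $0\le k\le m$, and put $u=\mathbb 1_{[0,t_k)}$ and $\ell=\ell_k$.

**Lemma 5.3.** *Every $J\in\mathcal J$ satisfies $J(g_0)+\ell^{-1}J(4u-g_0)\le4$.*

*Proof.* It is enough to treat $J=Q_\varphi$. Put $\alpha=\int\varphi u$, $p=\int\varphi g_0$ and $q=4\alpha-p$. Since $\alpha\le\int\varphi$, it suffices to prove

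$$p^2+q^2/\ell\le16\alpha=4p+4q. \tag{5.7}$$

Let $t_*=\sqrt{5/3}$ and $G=\int g_0=10t_*/3=4.3033\ldots$. Then

$$q\le\int(4u-g_0)_+=4t_k-G+\frac{2}{3\sqrt3}<4\ell .$$

Hence (5.7) holds term by term if $p\le4$ and $q\ge0$.

Otherwise $p\ge q/\ell$, and the left side of (5.7) increases when $p$ increases with $\alpha$ fixed. As $g_0$ is nonincreasing, we may therefore assume $p=\int_0^\alpha g_0$.

If $\alpha\le t_*$, then $p=5\alpha-\alpha^3$ and $q=\alpha^3-\alpha$. Because $\ell\ge3$,

$$\frac{p^2+q^2/\ell}{\alpha}\le\alpha\Big[(5-\alpha^2)^2+\frac{(1-\alpha^2)^2}{3}\Big].$$

The right side has derivative $\frac43(1-\alpha^2)(19-5\alpha^2)$. Its maximum on $[0,t_*]$ is therefore $16$, at $\alpha=1$.

If $t_*\le\alpha\le t_k$, then $p=G$. By convexity in $\alpha$, only $\alpha=t_k$ remains to be checked. There $q=4\ell-c$ with $c=G-3.88$, and

$$4q-q^2/\ell=c(4-c/\ell)>1.6>G(G-4).\qquad\square$$

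Put $I=J(u)$. Since $0\le g_0\le5u$, the inequalities $0\le J(u,g_0)\le5J(u)$ hold for each $Q_\varphi$, and hence throughout $\mathcal J$. Choose $a\in[0,5]$ with $J(u,g_0)=aI$, and set

$$v=au-g_0,\qquad s=J(v).$$

Then $J(u,v)=0$, and

$$J(g_0)=a^2I+s,\qquad J(4u-g_0)=(4-a)^2I+s. \tag{5.8}$$

Lemma 5.3 gives $0\le\gamma\le4$ and

$$s\le\ell_k\gamma. \tag{5.9}$$

Here $s$ measures the information about the sign $\tau$, and $\gamma$ is the price paid for it. Define also

$$P=\sum_{j=k}^m\frac{\pi^2}{\rho_j^2}<0.006\cdot16^{-k},\qquad e(s)=(1+s)\big(e^{s^2/8}-1\big). \tag{5.10}$$

**Lemma 5.4.** *For every $\kappa\ge0$,*

$$\mathcal B(J)\ge2\kappa-\kappa^2(I+P)+\frac{D_\kappa^2}{1+s+e(s)},\qquad
D_\kappa=(5-a)\Big(1-\frac{a^2P}2\Big)+0.79\,\kappa aP. \tag{5.11}$$

*Proof.* Put $\Theta=-\xi_m$. Let $\zeta$ consist of the variables $\xi_j$ for $j<k$ and $\xi_j+\Theta$ for $k\le j<m$. The pair $(\Theta,\zeta)$ is independent of $\tau$; denote its density by $\Pi$. Increasing $\Theta$ by $x$ with $\zeta$ fixed subtracts $x$ from each of $\xi_k,\dots,\xi_m$. Consequently $4\int(\partial_\Theta\sqrt\Pi)^2=P$, and

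$$A(x):=\int\sqrt{\Pi(\Theta+x,\zeta)\,\Pi(\Theta,\zeta)}\,d\Theta\,d\zeta=\prod_{j=k}^mA_j(x).$$

Here, for $z=x/(2\rho_j)\in[0,1]$,

$$A_j(x)=(1-z)\cos\pi z+\frac{\sin\pi z}{\pi},\qquad -2A_j'(x)=\frac{\pi}{\rho_j}(1-z)\sin\pi z .$$

For $0\le z\le5/42$ we have $0.86\,\pi z\le(1-z)\sin\pi z\le\pi z$. It follows that

$$A(2a)\ge1-\frac{a^2P}{2}\ge0.925,\qquad -2A'(2a)\ge0.925\cdot0.86\,aP\ge0.79\,aP. \tag{5.12}$$

Reveal $\zeta$ to the statistician, which cannot increase the Bayes risk. With $\mu=\Theta-a\tau$, we have

$$g=\mu u+\tau v+g_\zeta,\qquad\theta=\mu-(5-a)\tau,$$

where $g_\zeta$ depends only on $\zeta$. Given $\zeta$, the statistics $Z_1=Z(u)-J(g_\zeta,u)$ and $Z_2=Z(v)-J(g_\zeta,v)$ are sufficient. Given the parameters, they are independent with laws $N(I\mu,I)$ and $N(s\tau,s)$. The Bayes estimator is a bounded function $\widehat\theta(\zeta,Z_1,Z_2)$.

Condition on $Z_2$. The two signs then have probabilities $w_\tau=e^{\tau Z_2}/(2\cosh Z_2)$, so that $2\sqrt{w_+w_-}=\operatorname{sech}Z_2$. Given $\tau$, the vector $(\mu,\zeta,Z_1)$ has density $\Psi_\tau^2$ with respect to the product of Lebesgue measure and $N(0,I)$, where

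$$\Psi_\tau=\big[\Pi(\mu+a\tau,\zeta)\exp(\mu Z_1-\mu^2I/2)\big]^{1/2}.$$

In the corresponding $L^2$ space,

$$\|2\partial_\mu\Psi_\tau\|^2=I+P,\qquad\langle\Psi_+,\Psi_-\rangle=A(2a),\qquad\langle\partial_\mu\Psi_\tau,\Psi_{-\tau}\rangle=\tau A'(2a).$$

For $\lambda\in\mathbb R$ set

$$E_\tau=(\widehat\theta-\theta)\sqrt{w_\tau}\,\Psi_\tau,\qquad
V_\tau=2\kappa\sqrt{w_\tau}\,\partial_\mu\Psi_\tau+\lambda\tau\sqrt{w_{-\tau}}\,\Psi_{-\tau}.$$

Integration by parts in $\mu$ is allowed, since $\sqrt\Pi$ is Lipschitz with compact support. In the term containing $\lambda$, the contribution of $\widehat\theta-\mu$ cancels between the two signs. We obtain

$$\sum_\tau\langle E_\tau,V_\tau\rangle=\kappa+\lambda(5-a)A(2a)\operatorname{sech}Z_2,$$
$$\sum_\tau\|V_\tau\|^2=\kappa^2(I+P)+\lambda^2+4\kappa\lambda A'(2a)\operatorname{sech}Z_2 .$$

The conditional risk $\sum\|E_\tau\|^2$ is at least $2\sum\langle E_\tau,V_\tau\rangle-\sum\|V_\tau\|^2$. Maximizing in $\lambda$ and averaging over $Z_2$ gives

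$$\mathcal B(J)\ge2\kappa-\kappa^2(I+P)+\big[(5-a)A(2a)-2\kappa A'(2a)\big]^2\,\mathbb E\operatorname{sech}^2Z_2 .$$

By (5.12), the bracket is at least $D_\kappa\ge0$.

Finally, let $\xi\sim N(0,s)$. A change of measure and the Cauchy–Schwarz inequality give

$$\mathbb E\operatorname{sech}^2Z_2=e^{-s/2}\,\mathbb E\operatorname{sech}\xi
\ge e^{-s/2}\frac{(\mathbb Ee^{-\xi^2/2})^2}{\mathbb E[e^{-\xi^2}\cosh\xi]}=\frac{e^{-\chi(s)}}{1+s},$$

where $\chi(s)=\frac s2+\frac{s}{2(1+2s)}-\frac12\log(1+2s)$. Since $\chi(0)=0$ and $\chi'(s)=2s^2/(1+2s)^2\le s/4$, we have $\chi(s)\le s^2/8$. This proves (5.11). □

### 5.5. Proof of Proposition 5.2

Take $\kappa=a$ in (5.11), and use $D^2/y\ge2D-y$ together with (5.8). This gives

$$\mathcal B(J)\ge5+\gamma-e(s)-a^2(4.42-a)P .$$

Since $a^2(4.42-a)\le13$ for $a\ge0$, it follows that

$$\mathcal B(J)\ge5+\gamma-e(s)-0.078\cdot16^{-k}. \tag{5.13}$$

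We are free to choose $k$ according to $\gamma$. The function $e$ is increasing and convex on $[0,\infty)$, satisfies $e(cs)\le c^2e(s)$ for $0\le c\le1$, and has

$$e(0.27)<0.0117,\qquad e(0.63)<0.083,\qquad e(0.9)<0.203 .$$

Put $\gamma_{-1}=0.3$ and $\gamma_k=0.09\cdot16^{-k}$ for $k\ge0$. We claim that

$$e(\ell_k\gamma)+0.078\cdot16^{-k}\le0.999\,\gamma\qquad\text{for }\gamma_k\le\gamma\le\gamma_{k-1}. \tag{5.14}$$

By convexity, it suffices to check the endpoints.

- At $\gamma_k$, the inequality $\ell_k\le3\cdot4^k$ bounds the left side by $0.0897\cdot16^{-k}$.
- At $\gamma_{k-1}$ with $k\ge1$, the inequality $\ell_k\le7\cdot4^{k-1}$ bounds it by $0.088\cdot16^{-(k-1)}$.
- At $\gamma_{-1}$ with $k=0$, it is less than $0.281$.

This proves the claim. Together with (5.9) and (5.13), it gives (5.6) for $\gamma_m\le\gamma\le0.3$. If $\gamma<\gamma_m$, take $k=m$ to get $\mathcal B(J)\ge5+\gamma-0.0897\cdot16^{-m}$.

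It remains to treat $\gamma>0.3$. Take $k=0$. If $s\le0.9$, then (5.13) gives $\mathcal B(J)\ge5+\gamma-0.281$, which suffices. Suppose that $s>0.9$. We show that $\mathcal B(J)\ge5.004$, which is enough because $\gamma\le4$.

Take $\kappa=1/(I+P)$ in (5.11). As $a^2(5-a)\le500/27$ and $P<0.006$, we have $D_\kappa\ge(4.944-a)_+$. Hence

$$\mathcal B(J)\ge\frac1{I+P}+\frac{(4.944-a)_+^2}{y},\qquad y=(1+s)e^{s^2/8}.$$

If $I\le0.1936$, the first term exceeds $5.01$. Otherwise $I+P\le1.031\,I$. Lemma 5.3 with $\ell=3$ and (5.8) give

$$I\big(3+(a-1)^2\big)\le3-s .$$

Thus $x=1.031(3-s)$ is positive. For every $c>0$, the Cauchy–Schwarz inequality yields

$$\mathcal B(J)\ge\frac3x+\frac{(a-1)^2}{x}+\frac{(4.944-a)_+^2}{y}\ge\frac{(\sqrt{3c}+3.944)^2}{(1+c)x+y}.$$

The last denominator is convex in $s$, so on an interval it is largest at an endpoint.

- For $0.9\le s\le1.5$, take $c=1$. The numerator exceeds $32.21$, and the denominator is below $6.433$ at both endpoints. The ratio exceeds $5.006$.
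- For $1.5\le s\le2.42$, take $c=3$. The numerator exceeds $48.21$, and the denominator is below $9.51$ at both endpoints. The ratio exceeds $5.06$.
- For $s\ge2.42$, we already have $3/x>5.01$.

This proves Proposition 5.2. □

### 5.6. Completion of the proof

By Proposition 5.2 and the subsequence argument of Section 5.3, the normalized Bayes risk of a nonrandom design is at least

$$5+\frac{4-J_n(g_0)}{1000}-16^{-m}-o(1),$$

uniformly over designs. The prior does not depend on the design, so we may average this inequality over the seed. For every design and every estimator,

$$\delta^{-2}\sup_{F\in\mathcal F}\mathbb E\big[\widehat F-F(x_0)\big]^2\ge5+\frac{4-\mathbb EJ_n(g_0)}{1000}-16^{-m}-o(1). \tag{5.15}$$

The quantity $J_n(g_0)$ does not depend on $m$, and is at most $4+o(1)$. Letting $n\to\infty$ and then $m\to\infty$ proves (3.1). It also shows that $\mathbb EJ_n(g_0)\to4$ for every asymptotically minimax sequence. By (5.5), for such a sequence,

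$$\frac1n\sum_i\mathbb E\big[4-Q_{\bar\varphi_i}(g_0)\big]\longrightarrow0. \tag{5.16}$$

If $\int\varphi=\alpha>0$, then $Q_\varphi(g_0)\le(\int_0^\alpha g_0)^2/(4\alpha)$. This bound equals $\alpha(5-\alpha^2)^2/4$ for $\alpha\le t_*$ and decreases afterwards. Its maximum is $4$, attained only at $\alpha=1$. Hence $Q_\varphi(g_0)=4$ only when $\varphi=\mathbb 1_{[0,1]}$ almost everywhere.

Both $Q_\varphi(g_0)$ and the affine functional $\varphi\mapsto\|\varphi-\mathbb 1_{[0,1]}\|_1$ are weak* continuous on the compact set of functions $\varphi:[0,t_m]\to[0,1]$. So for each $\epsilon>0$ there is a constant $c_\epsilon$ such that

$$\|\varphi-\mathbb 1_{[0,1]}\|_1\le\epsilon+c_\epsilon\big(4-Q_\varphi(g_0)\big).$$

Now (5.16) gives $n^{-1}\sum_i\mathbb E\|\bar\varphi_i-\mathbb 1_{[0,1]}\|_1\to0$. The deviations of $\varphi_{i1}$ from the indicator at $x_0+tb$ and $x_0-tb$ have the same sign, so they do not cancel in $\bar\varphi_i$. Since $m$ is arbitrary, (3.2) follows. □

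## 6. Proofs of Theorem 3.2 and Proposition 2.4

*Proof of Theorem 3.2.* Put $w=(0.5,0.28,0.22)$, $c=(-0.17,0.03,0.14)$ and $A=1.75$. Then $h_j-h_{j-1}=4w_j/3$, $\sum w_j=1$ and $\sum c_j=0$.

Apply Lemma 5.1 to an arbitrary sequence in $\mathcal F$. The limiting variances are $3\eta/w_j$, and

$$|B_1|\le4/9,\qquad|B_2|\le2.2194,\qquad|B_3|\le4.2461 .$$

Set $B=\sum w_jB_j$ and $\phi=\sum c_jB_j$. The bounds in (5.1) give

$$|B|\le\tfrac{16}{9},\qquad|\phi|<0.74,\qquad\big|B-\tfrac{11}{7}\phi\big|\le0.858. \tag{6.1}$$

In the last expression the coefficient of $B_3$ vanishes.

Since $\sum c_j=0$, the two linear combinations in (3.3) are asymptotically independent. Their normalized variances tend to $3\eta$ and $\nu\eta$, where $\nu=3\sum c_j^2/w_j=0.450315\ldots$. The normalized risk therefore converges to

$$\mathcal R(\eta)=3\eta+B^2-2ABe^{-\nu\eta/2}\sin\phi+\frac{A^2}{2}\big(1-e^{-2\nu\eta}\cos2\phi\big).$$

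We have $\mathcal R'(\eta)\ge3-\nu(A|B|+A^2)>0$, so it is enough to consider $\eta=1$. With $y=\sin\phi$ and $\alpha=Ae^{-\nu/2}\in(1.397,1.398)$,

$$\begin{aligned}\mathcal R(1)&=3+\frac{A^2}{2}(1-e^{-2\nu})+(B-\alpha y)^2-A^2(e^{-\nu}-e^{-2\nu})y^2\\&\le3.91+(B-\alpha y)^2-0.707\,y^2 .\end{aligned}$$

The constraints (6.1) are invariant under $(B,\phi)\mapsto(-B,-\phi)$. It thus suffices to prove

$$B-\alpha y\le\sqrt{0.8+0.707\,y^2}. \tag{6.2}$$

If $y\le0$, then $\frac{11}7\phi\le\alpha\sin\phi$. The left side of (6.2) is then at most $0.858<\sqrt{0.8}$.

If $0\le y\le0.553$, the left side is at most the convex function

$$G(y)=0.858+\tfrac{11}{7}\arcsin y-1.397\,y .$$

We have $G(0)=0.858$, $G(0.35)<0.931$ and $G(0.553)<1.0063$. By convexity,

$$G(y)\le0.86+0.21\,y\ \text{ on }[0,0.35],\qquad G(y)\le0.802+0.37\,y\ \text{ on }[0.35,0.553].$$

Each of these lines $p+qy$ satisfies $p^2/0.8+q^2/0.707<1$. The Cauchy–Schwarz inequality gives (6.2).

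If $y\ge0.553$, the left side of (6.2) is at most $\frac{16}9-1.397\cdot0.553<1.006$, while the right side exceeds $1.008$. Hence $\mathcal R(1)\le4.71$ in all cases. □

*Proof of Proposition 2.4.* Let $g(t)=3(h^2-t^2)_+$ with $h^5=10/3$. This function satisfies (5.3), and $\frac14\int_0^\infty g^2=4$.

In the regression model take $r=F_g$. By the Cauchy–Schwarz inequality, the conditional risk of a linear estimator satisfies

$$\Big(\sum_iw_ir(X_i)-r(x_0)\Big)^2+\sigma^2\sum_iw_i^2\ge\frac{r(x_0)^2}{1+\sigma^{-2}\sum_ir(X_i)^2}.$$

The expectation of the denominator tends to $5$. By Jensen's inequality, the risk is at least $(1+o(1))\,\delta^2g(0)^2/5$.

In the density model write $F_{\pm g}=f_*\pm\Delta$, $\chi=\int\Delta^2/f_*$ and $v=\int K_n\Delta$. Then $\operatorname{Var}_{f_*}K_n\ge v^2/\chi$, so the average of the two risks is at least

$$(\Delta(x_0)-v)^2+\frac{v^2(1-\chi)}{n\chi}\ge\frac{\Delta(x_0)^2}{1+n\chi/(1-\chi)}.$$

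Since $n\chi\to4$ and $\Delta(x_0)\sim\delta g(0)$, we obtain the same bound. Finally, $g(0)^2/5=9h^4/5=6(3/10)^{1/5}$. □
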